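\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cp}{\mathcal P}
\newcommand{\cq}{\mathcal Q}
\newcommand{\cc}{\mathcal C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\mm}[1]{\langle\mu,#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp conditions for MDP in BMC]{Sharp conditions for moderate
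deviations of kernel estimators in bifurcating Markov chains with vanishing
invariant density or unbounded transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bitseki Penda (2021) obtained a moderate deviation principle for the kernel
estimator of the invariant density of a uniformly ergodic bifurcating Markov
chain on $\R^d$ under the condition $2^{1-d\gamma}\alpha<1$, where $\alpha$ is
the ergodic rate and $2^{-\gamma n}$ the bandwidth. We determine how far this
condition can be relaxed, for the stochastic error of estimators with a
bounded, compactly supported kernel. When the density of a cell given its
mother and its sister is bounded, the studentized principle holds for all
chains and at all points, zeros and tails of the invariant density included,
if and only if $2^{1-d\gamma}\alpha\le1$. When that density is only bounded in
$L^r$, $1<r\le2$, the principle holds at continuity points of positive density
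for every $\gamma\in(0,1/d)$ if $2\alpha^r<1$, and can fail for every $\gamma$
if $2\alpha^r>1$. If $2\alpha^2<1<2\alpha^r$, it can fail at every point of a
cube on which the central limit theorem holds.
\end{abstract}

\maketitle

\section{Introduction}

Bifurcating Markov chains (BMCs) describe how a trait is passed on in a
population of dividing cells. They grew out of the autoregressive model of
Cowan and Staudte \cite{CS}, and their general theory is due to Guyon
\cite{Guyon}. The empirical distribution of the trait approaches the invariant
law $\mu$ of a random lineage. Its fluctuations depend on the geometric rate
$\alpha$ at which a lineage forgets its past, with a change of regime at
$2\alpha^2=1$ which goes back to Kesten and Stigum \cite{KS}. For a fixed test
function, deviation inequalities and moderate deviation principles (MDPs) were
proved in \cite{BDG,BG}. Density estimation involves functions carried by a
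shrinking window. For these, Bitseki Penda, Hoffmann and Olivier \cite{BHO}
proved Bernstein inequalities when $\alpha<1/2$ and the transition density is
bounded on the window. Bitseki Penda and Delmas \cite{BD} proved a central
limit theorem for the kernel estimator, in which $\alpha$ restricts the
bandwidth $2^{-\gamma n}$ only if $2\alpha^2>1$. The closest work to ours is
that of Bitseki Penda \cite{B}. It carries the MDP known for independent data
\cite{Gao} over to BMCs, in a plain and in a studentized form, under the
condition
\begin{equation}\label{eq:BP}
2^{1-d\gamma}\alpha<1.
\end{equation}
This is a restriction as soon as $\alpha>1/2$. The gap with the central limit
theorem is pointed out in \cite{B} as a surprise, but it is not shown there
that any such restriction is needed.

Our purpose is to find the restrictions which are needed. We use bounded,
compactly supported kernels and we centre the estimator at its stationary
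mean. Suppose first that the density of a cell given its mother and its sister
is bounded. If the studentized MDP is to hold at all points, including those
where $\mu$ vanishes or is small, then \eqref{eq:BP} can be improved by
allowing equality, and no further (Theorem \ref{thm:band}). Suppose next that
this density is only bounded in $L^r$, with $1<r\le2$. Then, at continuity
points of positive density, the critical ergodic rate is $2^{-1/r}$, whatever
the bandwidth exponent (Theorem \ref{thm:Lr}). Thus each value between $1/2$
and $1/\sqrt2$ is the threshold of a natural class of models. Between
$2^{-1/r}$ and $1/\sqrt2$ there is a chain for which the central limit theorem
holds and the MDP fails at every point of a cube (Theorem \ref{thm:every}).
These thresholds are explained by a necessary and sufficient condition
(Theorem \ref{thm:iff}). That condition also shows that \eqref{eq:BP} is not
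needed when the transitions are bounded and the point is fixed with positive
density.

\section{The model and the normalized estimators}\label{sec:model}

\subsection{The tree and the transition kernels}
Let $\G_n=\{0,1\}^n$, with $\G_0=\{\emptyset\}$, let
$\T_n=\bigcup_{m\le n}\G_m$ and $\T=\bigcup_n\G_n$. Throughout, $(\A_n)$ stands
for either of the sequences $(\G_n)$ and $(\T_n)$. Let $S=\R^d$ and let $\cp$
be a probability kernel from $S$ to $S^2$, with marginals $\cp_0$ and $\cp_1$.
Put $\cq=(\cp_0+\cp_1)/2$.

\begin{defi}[see \cite{Guyon}]
A process $(X_u,u\in\T)$ is a BMC with kernel $\cp$ if, for each $n$ and given
$(X_u,u\in\T_n)$, the pairs $(X_{u0},X_{u1})$, $u\in\G_n$, are independent with
laws $\cp(X_u,\cdot)$.
\end{defi}

The law of $X_\emptyset$ is arbitrary unless specified. We write $\E_z$ when
$X_\emptyset=z$. Our ergodicity assumption is that of \cite{B}.

\begin{hyp}\label{hyp:erg}
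The kernel $\cq$ has an invariant probability $\mu$, and there are $M<\infty$
and $\alpha\in(0,1)$ such that
$\|\cq^mf-\mm f\|_\infty\le M\alpha^m\|f\|_\infty$ for all $m\ge0$ and all
bounded measurable $f$.
\end{hyp}

We call the BMC \emph{stationary} if $X_\emptyset$ has law $\mu$, and we say
that it has \emph{independent sisters} if
$\cp(z,\cdot)=\cq(z,\cdot)\otimes\cq(z,\cdot)$. Lebesgue densities, when they
exist, are denoted by the same letters as the measures.

\subsection{The probability of hitting a window}
For a Borel set $B$, let $\eta(B)$ be the least $\eta\ge0$ such that
\begin{equation}\label{eq:eta}
\cp(z,A\times B)\le\eta\,\cp_0(z,A)\quad\text{and}\quad
\cp(z,B\times A)\le\eta\,\cp_1(z,A)\qquad\text{for all }z,A.
\end{equation}
It bounds the probability that a cell falls in $B$ given its mother and its
sister. We have $\mu(B)\le\sup_z\cq(z,B)\le\eta(B)\le1$, and
$\eta(B)=\sup_z\cq(z,B)$ for independent sisters.

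\begin{defi}
Let $r\in[1,\infty]$. A BMC is \emph{$L^r$-bounded} if $\cp$ has a density and,
for some $L<\infty$ and all $z,y\in S$,
\[
\|\cp(z,y,\cdot)\|_r\le L\,\cp_0(z,y)\quad\text{and}\quad
\|\cp(z,\cdot,y)\|_r\le L\,\cp_1(z,y).
\]
\end{defi}

H\"older's inequality then gives $\eta(B)\le L\vol(B)^{1-1/r}$. For independent
sisters the condition reads $\sup_z\|\cq(z,\cdot)\|_r<\infty$. Every BMC with
a transition density is $L^1$-bounded. Bifurcating autoregressions with
non-degenerate additive Gaussian noise are $L^\infty$-bounded.

\subsection{The kernel estimator and its two normalizations}
The following assumption is in force in the whole paper.

\begin{hyp}\label{hyp:K}
The function $K:\R^d\to\R$ is measurable, bounded and compactly supported,
with $\int K=1$. The bandwidth is $h_n=2^{-\gamma n}$, with $\gamma\in(0,1/d)$.
\end{hyp}

Write $M_\A(f)=\sum_{u\in\A}f(X_u)$ and $\tilde f=f-\mm f$. For $x\in S$, set
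\[
f_n^x=K\Big(\frac{x-\cdot}{h_n}\Big),\qquad
\widehat\mu_{\A_n}(x)=\frac{M_{\A_n}(f_n^x)}{|\A_n|h_n^d},\qquad
p_n(x)=\mm{(f_n^x)^2}.
\]
For a bounded $f$ with $\mm{f^2}>0$, we consider the normalized and the
studentized sums
\[
Z_n(f)=\frac{M_{\A_n}(\tilde f)}{\sqrt{|\A_n|\mm{f^2}}},\qquad
T_n(f)=\frac{M_{\A_n}(\tilde f)}{\sqrt{M_{\A_n}(f^2)}\vee\|f\|_\infty}.
\]
Neither changes if $f$ is multiplied by a positive constant. We abbreviate
$Z_n(x)=Z_n(f_n^x)$ and $T_n(x)=T_n(f_n^x)$.

\begin{rem}
The numerator of $Z_n(x)$ and $T_n(x)$ is
$|\A_n|h_n^d(\widehat\mu_{\A_n}(x)-\mu_n(x))$, where
$\mu_n(x)=h_n^{-d}\mm{f_n^x}$. The deterministic bias $\mu_n(x)-\mu(x)$ is thus
left aside. If $\mu$ is continuous and positive at $x$, then
$p_n(x)\sim h_n^d\|K\|_2^2\mu(x)$, so that $Z_n(x)$ corresponds to the statistic
of \cite[Theorem 3.2]{B}. For a uniform kernel,
$M_{\A_n}((f_n^x)^2)=|\A_n|h_n^d\|K\|_2^2\widehat\mu_{\A_n}(x)$, which is the
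studentization of \cite[Theorem 3.3]{B}. For other kernels we use the sum of
squares because it remains appropriate where $\mu$ vanishes.
\end{rem}

\subsection{Standard and degenerate moderate deviations}
A positive sequence $(b_n)$ is an \emph{admissible speed} at the points $(x_n)$
if
\[
b_n\to\infty\quad\text{and}\quad b_n^2=o\big(2^np_n(x_n)\big).
\]
This is the usual range of moderate deviations for independent data.

\begin{defi}
A sequence of real random variables $(W_n)$ satisfies the \emph{standard MDP}
if $W_n/b_n$ satisfies the large deviation principle with speed $b_n^2$ and
rate function $y\mapsto y^2/2$ (see \cite{DZ}). It \emph{degenerates} if
\[
\lim_{n\to\infty}b_n^{-2}\log\PP(|W_n|>\delta b_n)=0
\quad\text{for every }\delta>0.
\]
\end{defi}

When $T_n(x)$ degenerates, the confidence interval $\{|T_n(x)|\le\delta b_n\}$
errs with probability $e^{-o(b_n^2)}$, however large $\delta$ is.

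The results are stated in Section \ref{sec:main}. Section \ref{sec:deduce}
reduces them to a theorem on additive functionals, proved in Section
\ref{sec:general}, and to two constructions, given in Section
\ref{sec:examples}. Section \ref{sec:app} lists the classical theorems we use.
We write $u_n\asymp v_n$ if $u_n/v_n$ is bounded away from $0$ and $\infty$.
The letters $c$ and $C$ denote positive constants, independent of $n$, whose
values may change.

\section{Main results}\label{sec:main}

\subsection{Sharp conditions for $\widehat\mu_{\A_n}$}
We begin with the bandwidth condition \eqref{eq:BP}.

\begin{thm}\label{thm:band}
Let $\alpha\in(0,1)$ and $\gamma\in(0,1/d)$.
\begin{enumerate}[(i)]
\item Suppose that $2^{1-d\gamma}\alpha\le1$. For every $L^\infty$-bounded BMC
satisfying Assumption \ref{hyp:erg}, every sequence of points $(x_n)$ and every
admissible speed, $Z_n(x_n)$ and $T_n(x_n)$ satisfy the standard MDP.
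\item Suppose that $2^{1-d\gamma}\alpha>1$. There is a stationary
$L^\infty$-bounded BMC satisfying Assumption \ref{hyp:erg}, with $\mu$
continuous and $\mu(0)=0$, such that for every $K$ the sequence $2^np_n(0)$
grows exponentially, and $Z_n(0)$ and $T_n(0)$ degenerate at every admissible
speed.
\end{enumerate}
\end{thm}

The next two theorems concern points of positive density. We call $\mu$
\emph{smooth} if it is $C^\infty$ and bounded together with each of its
derivatives.

\begin{thm}\label{thm:Lr}
Let $\alpha\in(0,1)$ and $\gamma\in(0,1/d)$.
\begin{enumerate}[(i)]
\item Let $r\in(1,2]$ and $2\alpha^r<1$. For every $L^r$-bounded BMC satisfying
Assumption \ref{hyp:erg}, every $x$ at which $\mu$ is continuous and positive,
and every admissible speed, $Z_n(x)$ and $T_n(x)$ satisfy the standard MDP.
\item Let $r\in[1,2]$ and $2\alpha^r>1$. For every $K$ there is a stationary
$L^r$-bounded BMC satisfying Assumption \ref{hyp:erg}, with $\mu$ smooth and
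equal to a positive constant near $0$, for which $Z_n(0)$ and $T_n(0)$
degenerate at every admissible speed.
\end{enumerate}
\end{thm}

We make no claim about the $L^r$-bounded class when $2\alpha^r=1$. The failure
in (ii) need not be confined to one point, and it need not be visible in the
central limit theorem. From now on, we set
\[
a=\log_2(1/\alpha).
\]

\begin{thm}\label{thm:every}
Let $r\in(1,2)$ and $2\alpha^2<1<2\alpha^r$. There is a stationary
$L^r$-bounded BMC satisfying Assumption \ref{hyp:erg}, with $\mu$ smooth and
equal to a positive constant on an open cube $\Gamma$, such that for every
$x\in\Gamma$, every $\gamma\in(0,1/d)$ and every continuous $K$:
\begin{enumerate}[(i)]
\item $Z_n(x)$ converges in law to $\mathcal N(0,1)$;
\item for some $C$ and all large $n$,
\[
\PP\big(\widehat\mu_{\A_n}(x)\ge2\mu(x)\big)\ge
\exp\big(-C(n+2^nh_n^{d/(ra)})\big).
\]
\end{enumerate}
In particular $Z_n(x)$ degenerates at every admissible speed such that
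$n+2^nh_n^{d/(ra)}=o(b_n^2)$. Such speeds exist, since $ra<1$.
\end{thm}

\begin{rem}
In Theorems \ref{thm:Lr}(ii) and \ref{thm:every} the estimator is unbiased for
large $n$. For $\gamma$ close to $1/d$, these chains satisfy all the hypotheses
listed in Theorem 3.2 of \cite{B} (version of September 2021), including
\eqref{eq:BP}. Hence, for every $\alpha>1/2$, a bound on the transitions has to
be added to that statement. Its proof does use such a bound, through
\cite[Assumption 3.8(i)]{B}. Our examples do not contradict that theorem for
bounded transition densities and $\mu(x)>0$.
\end{rem}

We now give the criterion behind these thresholds. For $\beta\in(0,d]$ and
$\kappa\ge0$, let $\cc(\alpha,\beta,\kappa)$ be the class of BMCs which have a
transition density, satisfy Assumption \ref{hyp:erg} with rate $\alpha$, and
are such that
\[
\eta(\{|y|\le h\})=O(h^\beta)\ \text{ as }h\to0,\qquad
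\mu(y)\asymp|y|^\kappa\ \text{ as }y\to0.
\]

\begin{thm}\label{thm:iff}
Let $\alpha\in(0,1)$, $\beta\in(0,d]$, $\kappa\ge0$ and
$0<\gamma<1/(d+\kappa)$. Let $b_n\to\infty$ with $b_n^2=o(2^nh_n^{d+\kappa})$.
Consider the conditions
\begin{align}
&2\alpha<2^{\beta/(d+\kappa)},\tag{A}\label{A}\\
&H_n:=h_n^{2\beta-d-\kappa}\,\big(2^n/b_n^2\big)^{\log_2(2\alpha^2)}
\longrightarrow0.\tag{B}\label{B}
\end{align}
If $2\alpha^2\le1$, then \eqref{A} implies \eqref{B}.
\begin{enumerate}[(i)]
\item If \eqref{A} and \eqref{B} hold, then $Z_n(0)$ and $T_n(0)$ satisfy the
standard MDP for every BMC in $\cc(\alpha,\beta,\kappa)$.
\item Assume that $\int K(y)|y|^{\beta-d}dy\ne0$, as is the case if $\beta=d$ or
$K\ge0$. If \eqref{A} or \eqref{B} fails, there is a stationary BMC in
$\cc(\alpha,\beta,\kappa)$ for which neither $Z_n(0)$ nor $T_n(0)$ satisfies the
standard MDP. If $2\alpha>2^{\beta/(d+\kappa)}$ or $H_n\to\infty$, both
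degenerate.
\end{enumerate}
The chain in (ii) does not depend on $K$ or $(b_n)$. It has independent
sisters, and it is $L^r$-bounded if $\beta=d$ or $(d-\beta)r<d$. Its invariant
density is continuous, equals $c|y|^\kappa$ near $0$, and is smooth if
$\kappa=0$.
\end{thm}

\begin{rem}
Take $\beta=d$, which covers bounded transitions. At a zero of order
$\kappa\ge d$ the criterion is simply $\alpha<2^{-\kappa/(d+\kappa)}$. This
critical rate decreases from $1/\sqrt2$ to $1/2$ as $\kappa$ goes from $d$ to
$\infty$. For $\kappa=0$, on the other hand, \eqref{A} is void and \eqref{B}
holds for all speeds as soon as $2\alpha^2\le2^{d\gamma}$. So it is the points
of low density which make the condition of Theorem \ref{thm:band} necessary.
\end{rem}

\subsection{Additive functionals carried by a rare set}
Let $\alpha\in(1/2,1)$. This is no loss for positive results, since Assumption
\ref{hyp:erg} remains true when $\alpha$ is increased. Given
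$0<p\le\eta\le1$, define
\begin{equation}\label{eq:D}
w_m=\eta(2\alpha)^m,\qquad j=\min\{m\ge0:\ w_m\le2^mp\},\qquad
D(\ell)=\sum_{m=j\wedge\ell}^{\ell}\frac{w_m^2}{2^mp}.
\end{equation}
Here $\eta$ will bound the probability of hitting a set in one step, and $p$
will measure its stationary mass. Up to a constant, $w_m$ bounds the effect of
one cell on the expected number of its descendants in the set, $m$ generations
later. Up to depth $j$, the progeny of such influential cells can account for
the whole mass $p$. Visits may then come in clusters of size $w_j$, and
\eqref{A} says that this size tends to zero. Condition \eqref{B} says that the
first $b_n^2$ cells of the tree cannot produce the deviation by themselves.

\begin{thm}\label{thm:gen}
Let a BMC satisfy Assumption \ref{hyp:erg} with $\alpha\in(1/2,1)$. Let
$|f_n|\le\ind_{B_n}$, $\eta(B_n)\le\eta_n\le1$ and $p_n=\mm{f_n^2}$. Let
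$b_n\to\infty$ with $b_n^2=o(2^np_n)$. Put
$\ell_n=\lfloor n-2\log_2b_n\rfloor$, and let $j_n$ and $D_n=D(\ell_n)$ be given
by \eqref{eq:D} with $(\eta,p)=(\eta_n,p_n)$. If $D_n\to0$, then $Z_n(f_n)$ and
$T_n(f_n)$ satisfy the standard MDP.
\end{thm}

No density is assumed here, and $p_n$ may be much smaller than $\eta_n$. We
shall often use that
\begin{equation}\label{eq:ell}
b_n^2\le2^{n-\ell_n}<2b_n^2\qquad\text{and}\qquad2^{\ell_n}p_n\to\infty.
\end{equation}
We also record some consequences of \eqref{eq:D}. We have $w_m\le2^mp$ for
$m\ge j$ and $w_m>\alpha2^mp$ for $m\le j$. The terms of $D(\ell)$ form a
geometric sequence of ratio $2\alpha^2>\alpha$. Therefore
\begin{equation}\label{eq:Dfacts}
w_\ell^2\le2^\ell pD(\ell),\qquad
D(\ell)\ge\alpha w_{j\wedge\ell}\ge\max(\alpha\eta,\alpha^22^{j\wedge\ell}p),
\qquad D(\ell+1)\ge\alpha D(\ell).
\end{equation}

\section{Proof of Theorems \ref{thm:band}, \ref{thm:Lr} and
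\ref{thm:iff}(i)}\label{sec:deduce}

In this section we take Theorem \ref{thm:gen} and the construction of Theorem
\ref{thm:iff}(ii) for granted. At a point $x$, we always apply Theorem
\ref{thm:gen} with $f_n=f_n^x/\|K\|_\infty$, $B_n=x-h_n\supp K$ and $n$ large.

\subsection{Proof of Theorem \ref{thm:iff}(i)}\label{sec:iff1}
Set $\lambda=d+\kappa$ and $\tau=\lambda-\beta\ge0$. Condition \eqref{A} reads
$\tau<a\lambda$. If $2\alpha^2\le1$, then $2^n/b_n^2\ge h_n^{-\lambda}$ gives
$H_n\le h_n^{2(a\lambda-\tau)}$, so \eqref{A} implies \eqref{B}. If
$\alpha\le1/2$, both conditions hold, and they still hold for a rate slightly
above $1/2$. We may thus assume that $\alpha>1/2$.

Take $\eta_n=Lh_n^\beta$ with $L$ large enough. Since $p_n\asymp h_n^\lambda$,
\begin{equation}\label{eq:j}
\alpha^{j_n}\asymp h_n^\tau,\qquad j_n=\frac{\gamma\tau}{a}\,n+O(1),\qquad
2^{j_n}p_n\asymp h_n^{\lambda-\tau/a}.
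\end{equation}
The last term of $D_n$ is $\eta_n^2p_n^{-1}(2\alpha^2)^{\ell_n}\asymp H_n$.
Under \eqref{A}, $2^{j_n}p_n$ decays exponentially. Hence $j_n<\ell_n$ for large
$n$, and the first term of $D_n$ is at most $2^{j_n}p_n$. It follows that
$D_n\le(n+1)2^{j_n}p_n$ if $2\alpha^2\le1$, and $D_n\le CH_n$ if $2\alpha^2>1$.
So \eqref{A} and \eqref{B} give $D_n\to0$, and Theorem \ref{thm:gen} applies.
\qed

\medskip
In the other direction, \eqref{eq:ell}, \eqref{eq:Dfacts}, \eqref{eq:j} and
$D_n\ge cH_n$ show that
\begin{equation}\label{eq:conv}
\begin{aligned}
&D_n\not\to0&&\text{if \eqref{A} or \eqref{B} fails},\\
&D_n\to\infty&&\text{if $\tau>a\lambda$ or $H_n\to\infty$}.
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{thm:band}}
For (i), increase $\alpha$ to $2^{d\gamma-1}\in(1/2,1)$ and take
$\eta_n=Lh_n^d$, with $L$ independent of $x_n$. Then
$w_{\ell_n}=L(2\alpha)^{\ell_n-n}\to0$, while $2^{\ell_n}p_n\to\infty$. Thus
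$j_n\le\ell_n$ for large $n$, and
\[
D_n\le\sum_{m=j_n}^{\ell_n}w_m\le Cw_{\ell_n}\to0.
\]
For (ii), we have $2\alpha>2^{d\gamma}$. Choose $\kappa\in(0,1/\gamma-d)$ so
close to $1/\gamma-d$ that $2\alpha>2^{d/(d+\kappa)}$, and apply Theorem
\ref{thm:iff}(ii) with $\beta=d$. Here
$2^np_n(0)\asymp2^{n(1-\gamma(d+\kappa))}$. \qed

\subsection{Proof of Theorem \ref{thm:Lr}}
For (i), translate $x$ to $0$. The chain belongs to $\cc(\alpha,d(1-1/r),0)$.
Condition \eqref{A} is $2\alpha^r<1$, and it implies \eqref{B} because
$2\alpha^2\le2\alpha^r$.

For (ii), the interval $(d(1-1/r),d(1-a))$ is not empty. The function
$\beta\mapsto\int K(y)|y|^{\beta-d}dy$ is analytic on $(0,\infty)$ and equals $1$
at $\beta=d$, so it is non-zero at some $\beta$ in this interval. Then
$(d-\beta)r<d$ and $2\alpha>2^{\beta/d}$. Apply Theorem \ref{thm:iff}(ii) with
$\kappa=0$. \qed

\section{Proof of Theorem \ref{thm:gen}}\label{sec:general}

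As in \cite{BD,B}, we cut the tree into conditionally independent subtrees. As
in \cite{BDG,BHO}, we treat Laplace transforms one generation at a time. The
difference is that we use only about $b_n^2$ subtrees, and show that on each of
them the Laplace transform is determined by the first two moments. This gives
two-sided estimates, which will also serve for the lower bounds.

Fix $B$, $f$ and $0<p\le\eta\le1$ with
\begin{equation}\label{eq:setting}
|f|\le\ind_B,\qquad\eta(B)\le\eta,\qquad\mm{f^2}\le p.
\end{equation}
Note that $f^2$ also satisfies \eqref{eq:setting}. In Lemmas \ref{lem:mom} and
\ref{lem:lap}, constants depend only on $M$ and $\alpha$. Recall that $X_0$ and
$X_1$ are the traits of the daughters of the root. Set
\begin{gather*}
Y_m=M_{\A_m}(\tilde f),\qquad g_m(z)=\E_z[Y_m],\qquad s_m(z)=\Var_z(Y_m),\\
v_m(z)=\Var_z\big(g_m(X_0)+g_m(X_1)\big),\qquad
\Sigma_\ell^2=2^\ell p\,(1+D(\ell)).
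\end{gather*}
Let $\iota_m=1$ if $\emptyset\in\A_m$ and $\iota_m=0$ otherwise, so that
$|\A_\ell|=\sum_{m\le\ell}\iota_m2^{\ell-m}$. The variable $Y_{m+1}$ is the sum
of $\iota_{m+1}\tilde f(X_\emptyset)$ and of two copies of $Y_m$, started at
$X_0$ and $X_1$ and independent given $(X_0,X_1)$. Hence $s_0=0$,
\begin{equation}\label{eq:s}
s_{m+1}=v_m+2\cq s_m\qquad\text{and}\qquad
s_\ell=\sum_{m<\ell}(2\cq)^{\ell-1-m}v_m.
\end{equation}
Moreover $g_m=\iota_m\tilde f+\bar g_m$, where $\bar g_0=0$ and, for $m\ge1$,
\begin{equation}\label{eq:gbar}
\bar g_m=(2\cq)^m\tilde f\ \text{ if }\A_m=\G_m,\qquad
\bar g_m=\sum_{i=1}^m(2\cq)^i\tilde f\ \text{ if }\A_m=\T_m.
\end{equation}

\begin{lem}\label{lem:mom}
We have $\|g_m\|_\infty\le2+Cw_m$ for all $m$. If $2^\ell p\ge1$, then
\begin{gather}
\max_{m\le\ell}\|g_m\|_\infty\le C\Sigma_\ell,\qquad
\sum_{m\le\ell}\|s_m\|_\infty\le C\Sigma_\ell^2,\label{eq:mom1}\\
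\big\|s_\ell-|\A_\ell|\mm{f^2}\big\|_\infty
\le C2^\ell p\big(\sqrt{D(\ell)}+D(\ell)\big).\label{eq:mom2}
\end{gather}
\end{lem}

\begin{proof}
Fix $z$ and $i\ge1$, and let $\Lambda=\cq^i(z,\cdot)-\mu$. If $|g|\le\ind_B$,
then $\|\cq g\|_\infty\le\eta$. Applying Assumption \ref{hyp:erg} to $\cq g$, we
see that the variation measure of $\Lambda$ satisfies
\begin{equation}\label{eq:tv}
|\Lambda|(B)\le M\alpha^{i-1}\eta.
\end{equation}
Also $|\Lambda|\le\cq^i(z,\cdot)+\mu$. The Cauchy--Schwarz inequality for
$|\Lambda|$ gives
\[
(\cq^i\tilde f(z))^2\le M\alpha^{i-1}\eta\,\big(\cq^i(f^2)(z)+\mm{f^2}\big).
\]
Consequently $\|(2\cq)^i\tilde f\|_\infty\le Cw_i$ and
$\mm{((2\cq)^i\tilde f)^2}\le Cw_i2^ip$. Both bounds grow geometrically with
$i$, so the triangle inequality yields
\begin{equation}\label{eq:gb}
\|\bar g_m\|_\infty\le Cw_m,\qquad\mm{\bar g_m^2}\le Cw_m\min(2^mp,w_m).
\end{equation}
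Together with \eqref{eq:Dfacts}, this proves the two bounds on $g_m$.

Let $s'_\ell$ and $s''_\ell$ be given by the sum in \eqref{eq:s}, with $g_m$
replaced in the definition of $v_m$ by $\iota_mf$ and by $\bar g_m$
respectively. At each $z$ this sum is a non-negative quadratic form in
$(g_m)_m$ which ignores additive constants. Hence
\begin{equation}\label{eq:tri}
\big|\sqrt{s_\ell}-\sqrt{s'_\ell}\big|\le\sqrt{s''_\ell}.
\end{equation}

We first bound $s''_\ell$. We have
$\Var_z(\bar g_m(X_0)+\bar g_m(X_1))\le4\cq(\bar g_m^2)(z)$. Assumption
\ref{hyp:erg}, \eqref{eq:gb} and \eqref{eq:Dfacts} give
\begin{align}
s''_\ell&\le2\sum_{m<\ell}2^{\ell-m}
\big(\mm{\bar g_m^2}+M\alpha^{\ell-m}\|\bar g_m\|_\infty^2\big)\notag\\
&\le C2^\ell p\sum_{m<j\wedge\ell}w_m+C2^\ell pD(\ell)+Cw_\ell\sum_{m<\ell}w_m
\ \le\ C2^\ell pD(\ell).\label{eq:s2}
\end{align}

We turn to $s'_\ell$. By \eqref{eq:eta},
\[
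|\cp(f\otimes f)|\le\tfrac12\cp(f^2\otimes\ind_B+\ind_B\otimes f^2)
\le\eta\,\cq(f^2),\qquad(\cq f)^2\le\eta\,\cq(f^2).
\]
So $\Var_z(f(X_0)+f(X_1))$ differs from $2\cq(f^2)(z)$ by at most
$6\eta\cq(f^2)(z)$. By \eqref{eq:tv} and $\mm{f^2}\le w_\ell$, the function
$\sum_{m<\ell}\iota_m(2\cq)^{\ell-m}(f^2)$ differs from $|\A_\ell|\mm{f^2}$ by at
most $Cw_\ell$. Thus
\begin{equation}\label{eq:s1}
\big\|s'_\ell-|\A_\ell|\mm{f^2}\big\|_\infty\le C(\eta2^\ell p+w_\ell).
\end{equation}

Estimates \eqref{eq:tri}--\eqref{eq:s1} hold for every $\ell$. They give
$\|s_m\|_\infty\le C(2^mp+w_m+2^mpD(m))$, and each of these three terms is
multiplied by at least $2\alpha>1$ when $m$ increases by one. If
$2^\ell p\ge1$, then $w_\ell\le2^\ell p\sqrt{D(\ell)}$ by \eqref{eq:Dfacts}.
This proves \eqref{eq:mom1}. Since $\eta\le D(\ell)/\alpha$ and
$|s_\ell-s'_\ell|\le2\sqrt{s'_\ell s''_\ell}+s''_\ell$, we also get
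\eqref{eq:mom2}.
\end{proof}

\begin{lem}\label{lem:lap}
There is $c_0>0$ such that, if $2^\ell p\ge1$ and $|t|\Sigma_\ell\le c_0$, the
function $F(z)=\log\E_z[e^{tY_\ell}]$ satisfies
\[
\big\|F-tg_\ell-\tfrac12t^2s_\ell\big\|_\infty\le C|t|^3\Sigma_\ell^3
\qquad\text{and}\qquad\|F\|_\infty\le C.
\]
\end{lem}

\begin{proof}
Let $t\neq0$ and $\sigma_m=t^2s_m$. By \eqref{eq:mom1} there is $C_1$ such that
$\varepsilon=C_1|t|\Sigma_\ell$ satisfies
\[
\max_{m\le\ell}\|tg_m\|_\infty\le\varepsilon,\qquad
\sum_{m\le\ell}\|\sigma_m\|_\infty\le\varepsilon^2.
\]
Put $R_m(z)=\log\E_z[e^{tY_m}]-tg_m(z)$, which is non-negative by Jensen's
inequality. We prove by induction that
\begin{equation}\label{eq:ind}
|R_m-\sigma_m/2|\le2C_2\,\varepsilon\,\sigma_m\qquad\text{for }m\le\ell,
\end{equation}
where $C_2$ is an absolute constant and $\varepsilon\le\min(1/6,1/(4C_2))$. In
view of \eqref{eq:mom1}, this implies the lemma.

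We have $R_0=\sigma_0=0$. Assume \eqref{eq:ind} up to some $m<\ell$, and let
$i\le m$, so that $0\le R_i\le\sigma_i$. The branching property gives
$R_{i+1}(z)=\log\E_z[e^{V+U}]$, with
\[
V=t\big(g_i(X_0)+g_i(X_1)-2\cq g_i(z)\big),\qquad U=R_i(X_0)+R_i(X_1).
\]
Here $V$ is centred, $|V|\le4\varepsilon$ and $\E_z[V^2]=t^2v_i(z)$. Also
$0\le U\le2\|\sigma_i\|_\infty$, $\E_z[U]=2\cq R_i(z)$ and
$\Var_z(U)\le4\|\sigma_i\|_\infty\cq\sigma_i(z)$. The variable $W=V+U-\E_z[U]$
is centred, with $|W|\le6\varepsilon\le1$. Taylor's formula and the
Cauchy--Schwarz inequality give, with an absolute constant $C$,
\begin{gather*}
\big|\log\E_z[e^W]-\tfrac12\E_z[W^2]\big|\le C\varepsilon\,\E_z[W^2],\\
\big|\E_z[W^2]-\E_z[V^2]\big|\le\varepsilon\,\E_z[V^2]
+2\varepsilon^{-1}\Var_z(U).
\end{gather*}
Hence, for an absolute constant $C_2$,
\[
\big|R_{i+1}-2\cq R_i-\tfrac12t^2v_i\big|\le
C_2\big(\varepsilon t^2v_i+\varepsilon^{-1}\|\sigma_i\|_\infty\,
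2\cq\sigma_i\big).
\]
Apply $(2\cq)^{m-i}$ and sum over $i\le m$. By \eqref{eq:s} we have
$\sum_{i\le m}(2\cq)^{m-i}t^2v_i=\sigma_{m+1}$ and
$(2\cq)^{m+1-i}\sigma_i\le\sigma_{m+1}$. Therefore
\[
|R_{m+1}-\sigma_{m+1}/2|\le
C_2\Big(\varepsilon+\varepsilon^{-1}\sum_{i\le m}\|\sigma_i\|_\infty\Big)
\sigma_{m+1}\le2C_2\,\varepsilon\,\sigma_{m+1}.\qedhere
\]
\end{proof}

Let now $n=k+\ell$. For $u\in\G_k$, let $Y_\ell^u$ be the copy of $Y_\ell$ on
the subtree rooted at $u$. These variables are independent given
$(X_v,v\in\T_k)$, and
\begin{equation}\label{eq:cut}
\Big|Y_n-\sum_{u\in\G_k}Y_\ell^u\Big|\le2^{k+1}.
\end{equation}
It follows that
\begin{equation}\label{eq:cutlap}
\Big|\log\E\big[e^{tY_n}\big]-\log\E\big[e^{M_{\G_k}(F)}\big]\Big|
\le2^{k+1}|t|.
\end{equation}
In the rest of this section $(f,\eta,p)=(f_n,\eta_n,p_n)$ and
$t=\theta b_n/\sqrt{|\A_n|p_n}$, with $\theta\in\R$. Thus $t\to0$ and
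$tY_n=\theta b_nZ_n(f_n)$.

\begin{lem}\label{lem:stud}
In the setting of Theorem \ref{thm:gen}, assume only that $(D_n)$ is bounded.
There is $\theta_0>0$ such that $\log\E[e^{\theta b_nZ_n(f_n)}]=O(b_n^2)$ for
$|\theta|\le\theta_0$. Moreover $Z_n(f_n)$ satisfies the standard MDP if and
only if $T_n(f_n)$ does.
\end{lem}

\begin{proof}
Take $\ell=\ell_n$. Then $t^2\Sigma_\ell^2\le\theta^2(1+D_n)$ and $2^k<2b_n^2$.
Lemma \ref{lem:lap} and \eqref{eq:cutlap} give the first claim. The same
bound, with the same $t$, holds for $f_n^2$ in place of $f_n$. By Chernoff's
inequality, for every $\delta>0$,
\[
\PP\Big(\Big|\frac{M_{\A_n}(f_n^2)}{|\A_n|p_n}-1\Big|>\delta\Big)
\le2\exp\big(Cb_n^2-\theta_0\delta b_n\sqrt{|\A_n|p_n}\big).
\]
Since $b_n^2=o(|\A_n|p_n)$, we get $T_n(f_n)=\zeta_nZ_n(f_n)$, where
$b_n^{-2}\log\PP(|\zeta_n-1|>\delta)\to-\infty$ for every $\delta>0$. The same is
true of $1/\zeta_n$. If one of $Z_n(f_n)/b_n$ and $T_n(f_n)/b_n$ satisfies the
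large deviation principle with rate $y^2/2$, it is exponentially tight, and so
the two are exponentially equivalent. We conclude with Proposition
\ref{prop:ld}(iii).
\end{proof}

We can now prove Theorem \ref{thm:gen}. Fix $\theta\in\R$ and an integer
$q\geq0$ with $2\theta^22^{-q}\le c_0^2$. Take $\ell=\ell_n-q$. Then
$2^qb_n^2\le2^k<2^{q+1}b_n^2$, $2^\ell p_n\to\infty$ and
$D(\ell)\le\alpha^{-q}D_n\to0$. For large $n$ we have
$t^2\Sigma_\ell^2\le2\theta^22^{-q}$, so Lemma \ref{lem:lap} applies. By Lemma
\ref{lem:mom} and \eqref{eq:Dfacts},
\[
\|tg_\ell\|_\infty\le2|t|+C|\theta|\sqrt{D(\ell)}\to0,\qquad
s_\ell=|\A_\ell|p_n(1+o(1))\ \text{ uniformly on }S.
\]
As $2^k|\A_\ell|\sim|\A_n|$, \eqref{eq:cutlap} gives
\[
\limsup_{n\to\infty}\Big|b_n^{-2}\log\E\big[e^{\theta b_nZ_n(f_n)}\big]
-\frac{\theta^2}2\Big|\le C|\theta|^32^{-q/2},
\]
with $C$ independent of $q$. Let $q\to\infty$. Proposition \ref{prop:ld}(i)
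gives the standard MDP for $Z_n(f_n)$, and Lemma \ref{lem:stud} gives it for
$T_n(f_n)$. \qed

\section{Proof of Theorems \ref{thm:iff}(ii) and
\ref{thm:every}}\label{sec:examples}

Both examples are stationary and have independent sisters, so that every $X_u$
has law $\mu$. The trait $z$ carries an integer \emph{label}, and
$\cq(z,\cdot)$ depends only on this label. In the first example the label
follows a two-sided version of the classical ``house of cards'' chain. In the
second it is copied or resampled, as in broadcasting on trees \cite{EKPS}.

Let $\Gamma=(-\frac1{8d},\frac1{8d})^d$. Let $\chi$ be a $C^\infty$ function with
values in $[0,1]$, equal to $1$ on $\Gamma$ and supported in $\{|y|<1/4\}$. Let
$\varphi_0$ be a $C^\infty$ probability density supported in $(1/4,1/2)^d$, and
let $\varphi_i$ be its translate by $(i,0,\dots,0)$. In each example we choose
functions $\psi_i\ge0$ supported in $\supp\chi$, with $\int\psi_i\le1$, and we
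complete them into probability densities
\[
\rho_i=\psi_i+\Big(1-\int\psi_i\Big)\varphi_0.
\]

\subsection{Proof of Theorem \ref{thm:iff}(ii)}\label{sec:ex1}
We keep the notation of Section \ref{sec:iff1}. Since \eqref{A} or \eqref{B}
fails, $\alpha>1/2$. We may assume that
\begin{equation}\label{eq:red}
\gamma\tau<a.
\end{equation}
Indeed, otherwise $a\le\gamma\tau<\tau/\lambda<1$, and we replace $a$ by a
number in $(\gamma\tau,\tau/\lambda)$. This lowers $\alpha$, hence shrinks the
class, and preserves the inequalities $\alpha>1/2$ and $\tau>a\lambda$.

\subsubsection*{The chain}
The label of $z$ is $J(z)=\lfloor z_1+1/2\rfloor\in\mathbb Z$. Set $\psi_i=0$ for
$i\le0$. For $i\ge1$, set
\[
\psi_i(y)=c_*\chi(y)|y|^{\beta-d}\omega_i(y),\qquad
\omega_i(y)=\min\Big\{1,\frac{(|y|^\tau-\alpha^i)_+}{\alpha^{i-1}-\alpha^i}\Big\},
\]
where $c_*>0$ satisfies $c_*\int\chi(y)|y|^{\beta-d}dy\le1$ and $|y|^0=1$. For
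$J(z)=i$, define
\[
\cq(z,\cdot)=(1-\alpha)\rho_i+\alpha\times
\begin{cases}
\varphi_{i+1}&\text{if }i>0,\\
(\varphi_1+\varphi_{-1})/2&\text{if }i=0,\\
\varphi_{i-1}&\text{if }i<0.
\end{cases}
\]
Along a lineage, the label is reset to $0$ with probability $1-\alpha$, and
otherwise moves one step away from $0$. Its invariant law is $\pi_0=1-\alpha$
and $\pi_{\pm i}=\frac\alpha2(\alpha^{i-1}-\alpha^i)$ for $i\ge1$. Two label
chains can be coupled at the first reset, and $\cq g$ is a function of the
label for every $g$. So Assumption \ref{hyp:erg} holds with $M=2/\alpha$. Since
$\sum_{i\ge1}(\alpha^{i-1}-\alpha^i)\omega_i(y)=|y|^\tau$ for $|y|\le1$, we find
\[
\mu(y)=\tfrac12\alpha(1-\alpha)c_*\,\chi(y)|y|^\kappa+\sum_{i}c_i\varphi_i(y),
\qquad\text{with }0\le c_i\le1.
\]
Together with $\psi_i(y)\le c_*\chi(y)|y|^{\beta-d}$, this shows that the chain
belongs to $\cc(\alpha,\beta,\kappa)$ and has the properties listed at the end
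of Theorem \ref{thm:iff}.

\subsubsection*{A lower bound on the variance}
We use the notation of Section \ref{sec:general}, with
$(f,\eta,p,j)=(f_n,\eta_n,p_n,j_n)$ and $n$ so large that $f$ vanishes outside
$\Gamma$ and $\eta\le1-\alpha$.

\begin{lem}\label{lem:low}
There are an integer $q_1\ge1$ and $c>0$, independent of $n$, such that for all
$\ell>j+q_1$,
\begin{gather*}
s_\ell(z)\ge c\,2^\ell pD(\ell)\quad\text{if }J(z)=0,\\
\mm{s_\ell}\ge\Big(1-\frac\eta{1-\alpha}\Big)(|\A_\ell|-1)p+c\,2^\ell pD(\ell).
\end{gather*}
\end{lem}

\begin{proof}
Let $\xi_i$ be the value of $\cq f$ on the label $i$. Then $|\xi_i|\le\eta$,
$\xi_i=0$ for $i\le0$, and for $i\ge1$
\[
\xi_i=\frac{(1-\alpha)c_*}{\|K\|_\infty}\,h_n^\beta
\int K(y)|y|^{\beta-d}\omega_i(h_ny)\,dy.
\]
By \eqref{eq:j}, $\omega_i(h_ny)=1$ as soon as $|y|^\tau\ge C\alpha^{i-j}$. So the
integral tends to $\int K(y)|y|^{\beta-d}dy\neq0$ as $i-j\to\infty$, uniformly in
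$n$. Hence there is $q_0\ge1$ such that the $\xi_i$ with $i\ge j+q_0$ have the
same sign and satisfy $|\xi_i|\ge c\eta$.

The function $g_m$ is constant on each non-zero label. Let $\Delta_m$ be its
value on the label $1$ minus its value on the label $-1$. Coupling the resets
shows that the corresponding difference for $\cq^i\tilde f$, $i\ge1$, is
$\alpha^{i-1}(\xi_i-\xi_{-i})=\alpha^{i-1}\xi_i$. By \eqref{eq:gbar}, for $m\ge1$,
$\Delta_m$ equals $2^m\alpha^{m-1}\xi_m$ or $\sum_{i=1}^m2^i\alpha^{i-1}\xi_i$. In
this sum, the terms with $i<j+q_0$ contribute at most $Cw_{j+q_0}$ in absolute
value, and the others have the same sign. As $2\alpha>1$, there is $q_1\ge q_0$
such that
\begin{equation}\label{eq:Delta}
|\Delta_m|\ge cw_m\qquad\text{for }m\ge j+q_1.
\end{equation}

Now $v_m(z)=2\Var_z(g_m(X_0))$. We decompose this variance according to the
label of $X_0$. The function $g_m-\iota_mf$ depends only on the label, and $f$
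is carried by the label $0$, which has probability $1-\alpha$. So the mean of
the conditional variance is $\iota_m(\cq(f^2)-(\cq f)^2/(1-\alpha))(z)$. If
$J(z)=0$, the labels $1$ and $-1$ have probability $\alpha/2$ each, so the
variance of the conditional mean is at least $\alpha\Delta_m^2/4$. Thus
\[
v_m\ge2\iota_m\Big(1-\frac\eta{1-\alpha}\Big)\cq(f^2)
+\frac\alpha2\Delta_m^2\ind_{\{J=0\}}.
\]
Insert this in \eqref{eq:s}. Starting from the label $0$ or from $\mu$, the
label is $0$ with probability at least $1-\alpha$ at each time. By
\eqref{eq:Delta}, the second term therefore contributes at least
\[
c\,2^\ell p\sum_{m=j+q_1}^{\ell-1}\frac{w_m^2}{2^mp}\ge c\,2^\ell pD(\ell).
\]
Here we used that the sum is non-empty and geometric, and omits only $q_1+1$
terms of $D(\ell)$. The first term is non-negative, and its contribution to
$\mm{s_\ell}$ is $(1-\eta/(1-\alpha))(|\A_\ell|-\iota_\ell)p$.
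\end{proof}

The standard MDP passes to subsequences. By \eqref{eq:conv}, it is thus enough
to prove two claims along an arbitrary subsequence. If
$D_n\to D_\infty\in(0,\infty)$, neither statistic satisfies the standard MDP. If
$D_n\to\infty$, both degenerate.

\subsubsection*{The case $D_n\to D_\infty\in(0,\infty)$}
By \eqref{eq:Dfacts}, $2^{j_n\wedge\ell_n}p_n$ is bounded. By \eqref{eq:ell},
this forces $\ell_n-j_n\to\infty$. Take $\ell=\ell_n$, $k=n-\ell$ and
$t=\theta b_n/\sqrt{|\A_n|p_n}$, with $\theta>0$ small. Stationarity, Jensen's
inequality and \eqref{eq:cutlap} give
\[
\log\E\big[e^{\theta b_nZ_n(0)}\big]\ge2^k\mm F-o(b_n^2).
\]
We have $\mm{g_\ell}=0$ and $\eta_n\to0$. Lemmas \ref{lem:lap} and
\ref{lem:low} then yield
\[
\liminf_{n\to\infty}b_n^{-2}\log\E\big[e^{\theta b_nZ_n(0)}\big]
\ge\frac{\theta^2}2(1+cD_\infty)-C\theta^3(1+D_\infty)^{3/2}.
\]
Choose $\theta\le\theta_0/2$, with $\theta_0$ as in Lemma \ref{lem:stud}, so
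small that the right-hand side exceeds $\theta^2/2$. By Proposition
\ref{prop:ld}(ii), $Z_n(0)$ does not satisfy the standard MDP. By Lemma
\ref{lem:stud}, neither does $T_n(0)$.

\subsubsection*{The case $D_n\to\infty$}
Fix an integer $q\ge0$. The constants below do not depend on $q$. Take
\[
\ell=\max(\ell_n+q,\ j_n+q_1+1),\qquad k=n-\ell.
\]
By \eqref{eq:ell}, \eqref{eq:j} and \eqref{eq:red}, we have $k\to\infty$,
$2^k\le2^{1-q}b_n^2$ and $2^\ell p\to\infty$. We claim that
\begin{equation}\label{eq:big}
2^kD(\ell)/b_n^2\to\infty.
\end{equation}
If $\ell=\ell_n+q$, this ratio is at least $(\alpha/2)^qD_n$. Otherwise
\eqref{eq:Dfacts} gives $D(\ell)\ge c2^\ell p$, and the ratio is at least
$c2^np_n/b_n^2$. This proves \eqref{eq:big}. In particular $D(\ell)\to\infty$.

Let $z\in\supp\varphi_0$ and let $n$ be large. Lemma \ref{lem:low} gives
$\E_z[Y_\ell^2]\ge c\Sigma_\ell^2$. Lemma \ref{lem:lap} with
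$t=\pm c_0/\Sigma_\ell$ gives $\E_z[Y_\ell^4]\le C\Sigma_\ell^4$. By the
Paley--Zygmund inequality, $\PP_z(|Y_\ell|\ge c\Sigma_\ell)\ge4c_1$ for some
$c_1>0$. Since $\ell\ge j$, Lemma \ref{lem:mom} applied to $f^2$ gives
\[
\E_z[M_{\A_\ell}(f^2)]\le|\A_\ell|p+2+Cw_\ell\le C2^\ell p.
\]
By Markov's inequality, there is a sign $\varsigma\in\{-1,1\}$ such that
\begin{equation}\label{eq:good}
\PP_z\big(\varsigma Y_\ell\ge c\Sigma_\ell,\
M_{\A_\ell}(f^2)\le C2^\ell p\big)\ge c_1.
\end{equation}
This probability is the same for all $z\in\supp\varphi_0$, since these points
have label $0$ and $f$ vanishes there.

With probability $(1-\alpha)^{|\T_k|}$, all the cells of $\T_k$ have label $0$.
As $\rho_0=\varphi_0$, those of $\G_k$ then lie in $\supp\varphi_0$. Require in
addition that the event in \eqref{eq:good} occurs in each of the $2^k$ subtrees.
The total probability is at least
\[
(1-\alpha)^{2^{k+1}}c_1^{2^k}\ge\exp(-C2^{-q}b_n^2).
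\]
On this event \eqref{eq:cut} gives $|Y_n|\ge2^k(c\Sigma_\ell-2)$, and
$M_{\A_n}(f^2)\le C2^np$. Hence, for large $n$,
\[
\min\big(|Z_n(0)|,|T_n(0)|\big)\ge c\,\frac{2^k\Sigma_\ell}{\sqrt{2^np}}
\ge c\sqrt{2^kD(\ell)}.
\]
By \eqref{eq:big}, this eventually exceeds $\delta b_n$, for any $\delta>0$. So
both statistics exceed $\delta b_n$ in absolute value with probability at least
$\exp(-C2^{-q}b_n^2)$, for large $n$. Since $q$ is arbitrary, both degenerate.
\qed

\begin{rem}
When $2^{1-d\gamma}\alpha>1$, one can also see a failure at points of positive
density in the tail. Take the above chain with rate $\alpha$ and $\beta=d$, and
with $\varphi_0$ constant and positive near a point $x_*$. Let
$m_n=\lfloor\sqrt n\rfloor$ and $x_n=x_*+(n+m_n,0,\dots,0)$. For large $n$ the
estimator is unbiased at $x_n$, and
$2^np_n(x_n)\asymp(2^{1-d\gamma}\alpha)^n\alpha^{m_n}$ grows exponentially. But a
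cell of $\T_n$ can have label $n+m_n$ only if the root has label at least $m_n$.
So $\widehat\mu_{\A_n}(x_n)=0$ with probability at least $1-\alpha^{m_n}$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:every}}
The label is now $J(z)=\max(0,\lfloor z_1+1/2\rfloor)\in\N$. Let
$(\Gamma_i)_{i\ge1}$ enumerate the open dyadic subcubes of $\Gamma$ of all sizes.
Let $\pi$ be the probability on $\N$ with $\pi_0=1/2$ and $\pi_i$ proportional
to $\vol(\Gamma_i)^2$ for $i\ge1$. Set
\[
\psi_i=c_*\vol(\Gamma_i)^{-1/r}\ind_{\Gamma_i}\quad(i\ge1),\qquad
\psi_0=\chi-2\sum_{i\ge1}\pi_i\psi_i.
\]
A point lies in at most one cube of each size, so the last sum is at most
$Cc_*\ind_\Gamma$. For $c_*>0$ small, all the $\psi_i$ are therefore
non-negative, with integral at most $1$. For $J(z)=i$, define
\[
\cq(z,\cdot)=\alpha\varphi_i+(1-\alpha)
\Big(\pi_0\rho_i+\sum_{l\ge1}\pi_l\varphi_l\Big).
\]
The label is kept with probability $\alpha$, and is otherwise drawn afresh from
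$\pi$. Thus
\begin{equation}\label{eq:eig}
\cq\tilde G=\alpha\tilde G\quad
\text{for every bounded function $G$ of the label},
\end{equation}
and Assumption \ref{hyp:erg} holds with $M=2/\alpha$. The chain is
$L^r$-bounded, because $\|\psi_i\|_r=c_*$ for $i\ge1$. Since
$\sum_{i\ge0}\pi_i\psi_i=\chi/2$, we have
$\mu=\frac{1-\alpha}4\chi+\sum_ic_i\varphi_i$ with $0\le c_i\le1$. So $\mu$ is
smooth, and equals $(1-\alpha)/4$ on $\Gamma$.

Fix $x\in\Gamma$. Let $f=f_n^x/\|K\|_\infty$, with $n$ so large that $f$ vanishes
outside $\Gamma$. We take $\eta=Lh_n^{d(1-1/r)}$, which tends to $0$, and
$p=\mm{f^2}$. Then $p\asymp\mm f\asymp h_n^d$ and $2^j\asymp h_n^{-d/(ra)}$.

\subsubsection*{Proof of (i)}
Let $G$ be a bounded function of the label. If $u,v\in\G_m$ have their last
common ancestor $l\ge1$ generations back, the covariance of $G(X_u)$ and
$G(X_v)$ is $\alpha^{2l}\mm{\tilde G^2}$, by \eqref{eq:eig}. For a given $u$
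there are $2^{l-1}$ such $v$. Since $2\alpha^2<1$, we get
\begin{equation}\label{eq:varG}
\Var(M_{\A_m}(G))\le C2^m\mm{G^2},
\end{equation}
first for $\G_m$ and then, by the triangle inequality, for $\T_m$. Writing $u^-$
for the mother of $u$, we have
\[
Y_n=\sum_{u\in\A_n\setminus\{\emptyset\}}\big(f(X_u)-\cq f(X_{u^-})\big)
+2M_{\A_{n-1}}(\cq\tilde f)+O(1).
\]
As $\mm{(\cq f)^2}\le\eta p$, the second term is $o(\sqrt{2^np})$ in $L^2$, by
\eqref{eq:varG}. When the cells are listed generation by generation, the first
term is a sum of martingale differences bounded by $2$. Its bracket is
$2M_{\A_{n-1}}(G)$, with $G=\cq(f^2)-(\cq f)^2$. We have
$(1-\eta)p\le\mm G\le p$ and $\mm{G^2}\le\eta p$. By \eqref{eq:varG} and
$2^np\to\infty$, the bracket divided by $|\A_n|p$ tends to $1$ in probability.
Proposition \ref{prop:clt} gives (i).

\subsubsection*{Proof of (ii)}
Since $K$ is continuous with integral $1$, it is bounded below by a positive
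constant on some ball. So there is $i=i_n\ge1$ such that
$\vol(\Gamma_i)\asymp h_n^d$ and $f\ge c$ on $\Gamma_i$. Then
$\pi_i\ge e^{-Cn}$, and $\cq f\ge c\eta$ on the label $i$. As $\mm f=o(\eta)$,
\eqref{eq:eig} gives $(2\cq)^m\tilde f\ge cw_m$ on this label, for all $m\ge1$.

Fix an integer $q\ge1$, and take $\ell=\min(j-q,\lfloor n-\log_2n\rfloor)$ and
$k=n-\ell$. Since $ra<1$ and $d\gamma<1$, we have $2^\ell p\to\infty$. Moreover,
for large $n$,
\[
w_\ell\ge\alpha^{1-q}2^\ell p,\qquad
\Sigma_\ell^2=2^\ell p+w_\ell^2\le2w_\ell^2,\qquad
n\le2^k\le C2^q\big(n+2^nh_n^{d/(ra)}\big).
\]
All the cells of $\T_k$ have label $i$ with probability at least
$\pi_i\alpha^{|\T_k|}\ge e^{-C2^k}$. Given this event, the $2^k$ variables
$Y_\ell^u$ are independent. Their mean is at least $cw_\ell-1$ by
\eqref{eq:gbar}, and their variance is at most $Cw_\ell^2$ by \eqref{eq:mom1}.
By Chebyshev's inequality and \eqref{eq:cut}, for large $n$ we have, with
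conditional probability at least $1/2$,
\[
Y_n\ge c2^kw_\ell\ge c\,\alpha^{1-q}2^np,
\]
where $c$ does not depend on $q$. Fix $q$ so large that the right-hand side
exceeds $|\A_n|\mm f$. Since $\mu$ is constant on $\Gamma$, the inequality
$Y_n\ge|\A_n|\mm f$ means that $\widehat\mu_{\A_n}(x)\ge2\mu(x)$. This proves
(ii). On the same event $Z_n(x)\ge c\sqrt{2^np}$, which gives the last assertion
of the theorem. \qed

\section{Appendix}\label{sec:app}

The three parts of the first proposition are special cases of the
G\"artner--Ellis theorem, of Varadhan's lemma and of the theorem on exponential
equivalence; see \cite[Theorems 2.3.6, 4.3.1 and 4.2.13]{DZ}.

\begin{prop}\label{prop:ld}
Let $W_n$ and $W_n'$ be real random variables and let $b_n\to\infty$. Set
$\Lambda_n(\theta)=b_n^{-2}\log\E[e^{\theta b_nW_n}]$.
\begin{enumerate}[(i)]
\item If $\Lambda_n(\theta)\to\theta^2/2$ for all $\theta\in\R$, then $(W_n)$
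satisfies the standard MDP.
\item If $(W_n)$ satisfies the standard MDP and
$\limsup_n\Lambda_n(2\theta)<\infty$, then $\Lambda_n(\theta)\to\theta^2/2$.
\item If $(W_n)$ satisfies the standard MDP and
$b_n^{-2}\log\PP(|W_n-W_n'|>\delta b_n)\to-\infty$ for all $\delta>0$, then so
does $(W_n')$.
\end{enumerate}
\end{prop}

The second is a special case of \cite[Corollary 3.1]{HH}, in which the limiting
variance is constant.

\begin{prop}\label{prop:clt}
For each $n$, let $S_n$ be a finite sum of martingale differences, all bounded
by a constant $\varepsilon_n$, with $\varepsilon_n\to0$. If the sum of their
conditional variances tends to $1$ in probability, then $S_n$ converges in law
to $\mathcal N(0,1)$.
\end{prop}

\begin{thebibliography}{99}

\bibitem{B} S.~V. Bitseki Penda.
Moderate deviation principles for kernel estimator of invariant density in
bifurcating Markov chains models. arXiv preprint, September 2021.

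\bibitem{BD} S.~V. Bitseki Penda and J.-F. Delmas.
Central limit theorem for kernel estimator of invariant density in bifurcating
Markov chains models. \emph{J. Theoret. Probab.}, 36, 2023.

\bibitem{BDG} S.~V. Bitseki Penda, H.~Djellout and A.~Guillin.
Deviation inequalities, moderate deviations and some limit theorems for
bifurcating Markov chains with application.
\emph{Ann. Appl. Probab.}, 24:235--291, 2014.

\bibitem{BG} S.~V. Bitseki Penda and G.~Gackou.
Moderate deviation principles for bifurcating Markov chains: case of functions
dependent of one variable. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 19,
2022. arXiv:2105.09619.

\bibitem{BHO} S.~V. Bitseki Penda, M.~Hoffmann and A.~Olivier.
Adaptive estimation for bifurcating Markov chains. \emph{Bernoulli}, 23, 2017.
arXiv:1509.03119.

\bibitem{CS} R.~Cowan and R.~Staudte.
The bifurcating autoregression model in cell lineage studies.
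\emph{Biometrics}, 42:769--783, 1986.

\bibitem{DZ} A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}. Second edition, Springer,
1998.

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~J. Schulman.
Broadcasting on trees and the Ising model.
\emph{Ann. Appl. Probab.}, 10:410--433, 2000.

\bibitem{Gao} F.~Gao.
Moderate deviations and large deviations for kernel density estimators.
\emph{J. Theoret. Probab.}, 16:401--418, 2003.

\bibitem{Guyon} J.~Guyon.
Limit theorems for bifurcating Markov chains. Application to the detection of
cellular aging. \emph{Ann. Appl. Probab.}, 17:1538--1569, 2007.

\bibitem{HH} P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{KS} H.~Kesten and B.~P. Stigum.
Additional limit theorems for indecomposable multidimensional Galton--Watson
processes. \emph{Ann. Math. Statist.}, 37:1463--1481, 1966.

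\end{thebibliography}
\end{document}
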